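# Zero Duality Gap Without Convexity: Monotone Power Flow Is Equivalent to Stochastic Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Lavaei and Low traced the tractability of optimal power flow (OPF) to the signs of the network parameters. We determine what these signs yield in the monotone regime. In this regime, voltage-regulated buses are joined in any topology by lossy two-terminal branches, and the active power entering a branch increases with the angle difference over the permitted range. We consider two problems. The first is power flow, with a solution promised in that range. The second is OPF with line limits, load over-satisfaction and one scalar objective, such as slack generation or loadability. We give an exact dual for this OPF problem. We then prove that both problems, with the accuracy given in binary, are polynomial-time equivalent to simple stochastic games. Hence neither is NP-hard unless NP = coNP, while a convex reformulation solvable in polynomial time would put these games in P. The equivalence holds for networks of ordinary lines, some operated near their stability limit. With reactive limits at line midpoints, it holds arbitrarily close to the flat voltage profile and for any fixed positive R/X ratio on the lossy lines. The hard instances use admittances of exponentially different sizes. Sums of independent generator costs are not covered.**

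*Index Terms*— **Power System, Optimal Power Flow, Duality, Stochastic Games, Monotone Circuits, Computational Complexity.**

## I. Introduction

Lavaei and Low [1] showed that a semidefinite dual solves the OPF problem exactly on the IEEE benchmark systems. They attributed this to the positivity of resistances and inductances, acting through the Perron–Frobenius theorem, and to the positivity of power prices. Their work raises a basic question: how much tractability does this sign structure provide on a meshed network?

The known answers lie at two extremes. Convex relaxations are exact, under suitable conditions, for radial networks, resistive networks and networks with phase shifters [2], [3]. They can fail on meshed AC networks [4]. When power balance must hold exactly and generators are dispatchable, feasibility is NP-hard on trees [5] and strongly NP-hard in general [6], even with fixed voltage magnitudes.

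Between these extremes lies the *monotone regime*. With fixed voltage magnitudes, the power entering either end of a line of impedance $r+\mathrm{i}x$ increases with the angle at that end, as long as the angle difference stays within $\pm\arctan(x/r)$. The power flow Jacobian then has the Perron–Frobenius sign pattern at every operating point. This regime underlies the exactness theory for trees in [3] and the uniqueness theory in [7]. Without losses, its power flow equations come from a convex energy function [8], [9]. With losses, general increasing branch laws are studied in [10], which gives an algorithm for trees and an iteration for meshed networks with small dissipation.

We show that the complexity of this regime is exactly that of *simple stochastic games*. These two-player games lie in NP ∩ coNP, and the question of solving them in polynomial time goes back to [11]. Mean-payoff games reduce to them [12]. A quasipolynomial algorithm was announced recently [13].

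The proof has two main ingredients. The first is that every efficiently computable nondecreasing Lipschitz function of one variable can be approximated to $b$ bits by a circuit of size polynomial in $b$ that uses only maxima, minima, constants and nonnegative linear combinations. This turns a network into a game. The second is that marginal losses compound along a path. A lossy path can therefore transmit an angle in one direction with almost no reaction in the other, which turns a game into a network.

Several ideas are borrowed. The comparison principle for monotone networks is classical [14]. Our duality theorem is an elementary Collatz–Wielandt formula of the kind found in [15], and the link between such formulas and games appears in [16]. The circuit construction combines repeated folding [17], [18], dual-rail logic [19], and factorization into maps close to the identity [20]. To our knowledge, the resulting circuit theorem and the equivalence with power flow are new.

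Section II states the results. Section III reduces OPF to games, and Section IV reduces games to power flow. Section V discusses the scope, Section VI gives examples, and Section VII concludes. Background on games is in the Appendix.

*Notations:*

- $\mathrm{i}$: The imaginary unit.
- $\|\cdot\|$: The maximum norm.
- $s_+$: The number $\max(s,0)$.
- $l\sim k$: Buses $l$ and $k$ are joined by a branch.
- A *slope* of a function is any of its difference quotients.

## II. Problem Formulation and Main Result

### A. Problem formulation

Consider a connected network of $n\ge2$ buses with fixed voltage magnitudes and unconstrained reactive output. As in [5], [6], the angles $\theta_k$ are real numbers, so angle differences sum to zero around each cycle. A branch between $k$ and $l$ draws active power $f_{kl}(\theta_k-\theta_l)$ from bus $k$ and $f_{lk}(\theta_l-\theta_k)$ from bus $l$. Given limits $\gamma_{kl}>0$, define

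$$
P_k(\theta):=\sum_{l\sim k}f_{kl}(\theta_k-\theta_l),\qquad
\Theta:=\{\theta\in\mathbf R^n:\ \theta_k-\theta_l\le\gamma_{kl}\ \text{ whenever } l\sim k\}.
$$

The first condition below is assumed throughout. The second is needed only for power flow.

**C0:** On $[-\gamma_{lk},\gamma_{kl}]$, all slopes of $f_{kl}$ lie in $[0,L]$.

**C1:** These slopes are at least some $\mu>0$.

Two kinds of branch are of particular interest. We describe them for unit voltage magnitudes.

*Lines.* A line with admittance $y=1/(r+\mathrm ix)$ and impedance angle $\varphi=\arctan(x/r)\in(0,\pi/2]$ has, at both ends,

$$
f(s)=|y|\,[\cos\varphi-\cos(s+\varphi)]. \tag{1}
$$

It satisfies C0 if its limits are at most $\varphi$, and C1 if they are less than $\varphi$.

*Compensated lines.* Two lossless sections of susceptance $b$ meet at a bus with zero active injection. A regulator there holds the voltage at 1 until its reactive output reaches the limit $2bq>0$, and then holds that output. This is the usual PV–PQ switching rule. The midpoint angle is the mean of the end angles, and the reactive output at voltage $v$ is $2b(v^2-vC)$, where $C=\cos(s/2)$. Hence

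$$
f(s)=b\,v(s)\sin\frac s2,\qquad v(s)=\min\Big\{1,\ \frac{C+\sqrt{C^2+4q}}2\Big\}. \tag{2}
$$

The derivative is $bC/2$ before saturation and $bv(2vC-1)/(4v-2C)$ after it. Since $C\le v\le1$, both lie in $[b/10,b/2]$ for $|s|\le1$. Thus C0 and C1 hold for limits of at most one radian.

Let $p_k$ be generation capacity minus demand at bus $k$, and let $w\ge0$ be a nonzero vector.

**OPF:**

$$
t^{\rm opt}:=\min_{\theta\in\Theta,\ t}\ t\quad\text{subject to}\quad P_k(\theta)\le p_k+w_kt,\quad k=1,\dots,n. \tag{3}
$$

The inequalities allow load over-satisfaction, which is the standard way to impose nonnegative prices [2]. If $w$ is supported on bus 1, the objective is slack generation. Other choices give dispatch with participation factors, or loadability.

To *solve* OPF with accuracy $\varepsilon$ means to do one of the following:

- return $\theta\in\Theta$ and $t\le t^{\rm opt}$ with $P_k(\theta)\le p_k+w_kt+\varepsilon$ for all $k$; or
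- report correctly that (3) is infeasible, in which case $t^{\rm opt}=+\infty$.

**PF:** Assume C1, and suppose that some $\theta^*\in\Theta$ satisfies

$$
\theta_1^*=0,\qquad P_k(\theta^*)=p_k,\quad k=2,\dots,n. \tag{4}
$$

Return $\theta$ with $\|\theta-\theta^*\|\le\varepsilon$. Lemma 1 below shows that $\theta^*$ is unique.

The numbers $p_k,w_k,\gamma_{kl},L,\mu,\varepsilon$ are rationals given in binary. Each law is *efficiently computable*: a fixed algorithm evaluates it from its parameters at a rational point, in time polynomial in the input length and the number of bits requested. The laws (1) and (2) have this property.

### B. Main result

A *monotone circuit* is an acyclic circuit on real inputs with gates

$$
\max(g,g'),\qquad\min(g,g'),\qquad c+\sum_j\alpha_jg_j\quad(\alpha_j\ge0),
$$

where all coefficients are rational. It is a *game circuit* if $\sum_j\alpha_j\le1$ in every affine gate.

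**GAME:** Given a game circuit $T:\mathbf R^m\to\mathbf R^m$ and a rational $\beta\in(0,1)$, find the unique solution of $x=\beta T(x)$.

GAME is polynomial-time equivalent to solving simple stochastic games; see the Appendix.

Fix any positive rational ratio $r/x$, with impedance angle $\varphi<\pi/2$. Fix also any rational $\gamma\in(0,1]$ with $\gamma<\varphi$. We define two classes of PF instances with unit voltage magnitudes.

- **Class A:** Every branch is a line, either lossless or of the fixed ratio. Its limits are less than its impedance angle.
- **Class B:** Every branch is such a line or a compensated line. All limits equal $\gamma$, and $\|\theta^*\|\le\gamma$.

**Theorem 1:** The following problems are polynomial-time Turing equivalent:

1) GAME.
2) OPF under C0.
3) PF under C0 and C1.
4) PF restricted to Class A.
5) PF restricted to Class B.

In Class B, every midpoint voltage lies in $[\cos(\gamma/2),1]$. For small $\gamma$, the entire solution is therefore close to the flat profile.

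**Corollary 1:** None of these problems is NP-hard unless NP = coNP. A polynomial-time algorithm for any of them solves simple stochastic games and mean-payoff games in polynomial time. Granting the result of the preprint [13], all of them are solvable in time $2^{O(\log^2\mathcal L)}$, where $\mathcal L$ is the input length.

The sign structure also gives an exact dual. Call bus $k$ *free* at $\xi\in\Theta$ if $\xi_k-\xi_l<\gamma_{kl}$ for every $l\sim k$.

**Dual OPF:**

$$
\sup_{\xi\in\Theta,\ t}\ t\quad\text{subject to}\quad P_k(\xi)>p_k+w_kt\ \text{ for every bus $k$ free at }\xi. \tag{5}
$$

**Theorem 2:** Under C0, the value of (5) equals $t^{\rm opt}$, whether finite or infinite.

We prove Theorem 1 through the following cycle, in which each arrow means "reduces to":

$$
\text{GAME}\ \longrightarrow\ \text{PF in Class A or Class B}\ \longrightarrow\ \text{PF}\ \longrightarrow\ \text{OPF}\ \longrightarrow\ \text{GAME}.
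$$

## III. From Power Networks to Games

### A. Duality structure of OPF

Let $\gamma_{\max}$ and $\gamma_{\min}$ be the largest and smallest limits. Any two coordinates of a point of $\Theta$ differ by at most $n\gamma_{\max}$. Thus $\Theta$ is compact up to a common shift of the angles.

*Proof of Theorem 2:* Let $(\theta,t')$ and $(\xi,t)$ be feasible for (3) and (5), respectively. Among the buses maximizing $\theta_k-\xi_k$, choose $k$ with the smallest $\xi_k$.

If $\xi_k=\xi_l+\gamma_{kl}$ for a neighbor $l$, then $\theta_l-\xi_l\ge\theta_k-\xi_k$ and $\xi_l<\xi_k$. This contradicts the choice of $k$, so $k$ is free. Moreover, $\theta_k-\theta_l\ge\xi_k-\xi_l$ for all $l$. By C0,

$$
p_k+w_kt'\ge P_k(\theta)\ge P_k(\xi)>p_k+w_kt .
$$

Hence $t'>t$.

Conversely, let $t<t^{\rm opt}$ and $\bar p:=p+tw$. By compactness, the *shortfall*

$$
s(\bar p):=\min_{\theta\in\Theta}\max_k\,[P_k(\theta)-\bar p_k]
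$$

is positive. For $\delta>0$, consider the set of $\theta\in\Theta$ satisfying

$$
P_k(\theta)-\bar p_k+\delta\theta_k\le0,\qquad k=1,\dots,n. \tag{6}
$$

This set is closed, and each coordinate is bounded above on it. It is nonempty because all angles can be shifted down. Let $\xi$ maximize the sum of the coordinates on this set.

At a free bus, (6) holds with equality. Otherwise that angle could be raised slightly, which violates no limit and increases no other $P_l$. Some bus $j$ has $P_j(\xi)-\bar p_j\ge s(\bar p)$, so $-\delta\xi_j\ge s(\bar p)$. Every free bus therefore satisfies

$$
P_k(\xi)-\bar p_k=-\delta\xi_k\ge s(\bar p)-\delta n\gamma_{\max}.
$$

For small $\delta$, the pair $(\xi,t)$ is feasible for (5). ■

**Lemma 1:** Assume C1. If $\theta,\xi\in\Theta$, $\theta_1=\xi_1$ and $P_k(\theta)\le P_k(\xi)+\varepsilon$ for all $k$, then

$$
\|\theta-\xi\|\le\frac\varepsilon\mu\Big(\frac{nL}\mu\Big)^n .
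$$

Consequently, (4) has at most one solution in $\Theta$, and PF reduces to OPF.

*Proof:* Put $e_k:=\max_j(\theta_j-\xi_j)-(\theta_k-\xi_k)\ge0$. There are slopes $a_{kl}\in[\mu,L]$ with

$$
\varepsilon\ge P_k(\theta)-P_k(\xi)=\sum_{l\sim k}a_{kl}(e_l-e_k).
$$

Thus $e_l\le\varepsilon/\mu+(nL/\mu)e_k$ for every $l\sim k$. Iterate this along paths from a bus with $e_k=0$. Since $\theta_k-\xi_k=e_1-e_k$, the bound follows.

For uniqueness, order two solutions by their values of $P_1$ and take $\varepsilon=0$. For the reduction, solve OPF with $p_1=0$ and $w=(1,0,\dots,0)$. Since $t^{\rm opt}\le P_1(\theta^*)$, the output, shifted so that $\theta_1=0$, satisfies the hypothesis with $\xi=\theta^*$. Polynomially many additional bits of accuracy suffice. ■

### B. Monotone circuits for branch laws

Tabulating a branch law to $b$ bits takes exponentially many pieces. Ordinary arithmetic circuits are small, but they use subtraction, which games cannot perform. The next theorem avoids both difficulties.

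**Theorem 3:** Let $h$ be nondecreasing, $L$-Lipschitz and efficiently computable on a rational interval. A monotone circuit within $\varepsilon$ of $h$ on that interval can be constructed in time polynomial in $\log(1/\varepsilon)$ and the input length.

We first treat functions with a dominant linear part.

**Lemma 2:** Let $g$ be 1-Lipschitz and efficiently computable on a rational interval of length $\ell$, and let $K\ge1$ be an integer. A monotone circuit within $\ell\,2^{3-K}$ of $(K+1)t+g(t)$ on that interval can be constructed in time polynomial in $K$ and the input length.

*Proof:* Rescaling the argument and the value, we may take the interval to be $[0,1]$.

Say that a circuit *represents* a function $u(t)$ if it computes both $t+u(t)$ and $t-u(t)$. Constants and $u=t$ are represented. Negation exchanges the two outputs. Convex combinations and additions of constants are performed on each output separately. For maxima, use

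$$
t+\max(u,u')=\max(t+u,\,t+u'),\qquad t-\max(u,u')=\min(t-u,\,t-u').
$$

Minima and absolute values follow. Each of these operations costs at most two new gates.

We can therefore represent

$$
z_0:=t-\tfrac12,\qquad z_{j+1}:=|z_j|-2^{-j-2},\qquad H_j:=2^{-j-1}-|z_j|.
$$

Let $I_j(t)$ be a dyadic interval of length $2^{-j}$ containing $t$. By induction, $z_j$ is affine with slope $\pm1$ on this interval and vanishes at its midpoint. Hence $H_j(t)$ is the distance from $t$ to $2^{-j}\mathbf Z$, and $|z_i|\ge H_j$ for $i<j$. When $H_j(t)>0$, the signs of $z_0,\dots,z_{j-1}$ identify $I_j(t)$ in polynomial time.

The functions

$$
\max\big(-H_j,\ \min(H_j,z_i)\big)=\operatorname{sign}(z_i)\,H_j,\qquad i<j,
$$

are represented. On the two values $\pm H_j$, minimum, maximum and negation act as AND, OR and NOT. By simulating a Boolean circuit, we can thus represent $\chi(I_j(t))H_j(t)$ for any polynomial-time function $\chi$ with values $\pm1$. Where $H_j=0$, all these signals vanish, as required.

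The piecewise linear interpolant of $g$ on $2^{-K}\mathbf Z$ is within $2^{-K}$ of $g$ and equals

$$
g(0)+at+\sum_{j=0}^{K-1}a_j(I_j(t))\,H_j(t).
$$

Here $a=g(1)-g(0)$ and

$$
a_j([u,v])=2^{j}\Big[2g\Big(\frac{u+v}2\Big)-g(u)-g(v)\Big].
$$

All these coefficients lie in $[-1,1]$. From $I$ we can compute signs $\chi_1,\dots,\chi_K$ such that $\tilde a_j(I):=\sum_{i=1}^K2^{-i}\chi_i$ is within $2^{1-K}$ of $a_j(I)$. Then $\tilde a_jH_j$ is a convex combination of represented functions, one of them zero.

Round $g(0)$ and $a$ to rationals $\tilde g_0$ and $\tilde a\in[-1,1]$, with errors at most $2^{-K}$. A monotone circuit computes

$$
\tilde g_0+(1+\tilde a)t+\sum_{j=0}^{K-1}\big(t+\tilde a_jH_j\big).
$$

Since $\sum_jH_j\le1$, the total error is at most $5\cdot2^{-K}$. ■

*Proof of Theorem 3:* After rescaling and subtracting a constant, $h$ is 1-Lipschitz on $[0,1]$ and $|h|\le2$. Extend it to $\mathbf R$ by its endpoint values.

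We remove the linear term of Lemma 2 in small steps. Put $\kappa:=K+1$ and

$$
h_j(t):=h(t)+\kappa(1-1/\kappa)^j\,t,\qquad j=0,\dots,\kappa^2 .
$$

Each $h_j$ is an increasing bijection of $\mathbf R$ with slopes at least $4^{-\kappa}$. Its inverse is therefore efficiently computable by bisection.

Because $h$ is nondecreasing, for $t<t'$ we have

$$
1-\frac1\kappa\le\frac{h_{j+1}(t')-h_{j+1}(t)}{h_j(t')-h_j(t)}\le1 .
$$

Thus $F_j:=h_{j+1}\circ h_j^{-1}$ is 1-Lipschitz, and so is $g_j(u):=\kappa(F_j(u)-u)$. Since $F_j(u)=(\kappa u+g_j(u))/\kappa$, Lemma 2 gives a monotone circuit within $2^{6-K}$ of $F_j$ on $[-\kappa-3,\kappa+3]$. It also gives one within $2^{3-K}$ of $h_0$ on $[0,1]$.

Compose these circuits. The $F_j$ are 1-Lipschitz, so the errors add up to at most $(\kappa^2+1)2^{6-K}$. For large $K$ this is less than 1, and all intermediate values stay in the stated interval. The exact composition is $h_{\kappa^2}$, which is within $\kappa e^{-\kappa}$ of $h$ on $[0,1]$. Hence it suffices to take $K$ linear in the required number of bits. ■

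### C. Reduction of OPF to GAME

**Lemma 3:** Given $\bar p$ and $\varepsilon$, one call to GAME yields $\theta\in\Theta$ and a rational $\tilde s$ such that

$$
\tilde s\le s(\bar p)\le\max_k\,[P_k(\theta)-\bar p_k]\le\tilde s+\varepsilon .
$$

*Proof:* Extend each $f_{kl}$ to $\mathbf R$ by its endpoint values. Take a rational $B\ge1+\max_k\big(|\bar p_k|+\sum_l\sup|f_{kl}|\big)$. Choose $\eta,\tau,\delta\in(0,1]$ with

$$
2\eta+nL\tau\gamma_{\max}+2n\delta\gamma_{\max}\le\varepsilon, \tag{7}
$$

and put $M:=2B/(\tau\gamma_{\min})$.

Apply Theorem 3 to $t\mapsto-f_{kl}(-t)$, clipping the input to its interval. This gives a nondecreasing $\tilde f_{kl}$ within $\eta/n$ of $f_{kl}$ on $\mathbf R$. Define

$$
\tilde P_k(\theta):=\sum_{l\sim k}\Big[\tilde f_{kl}(\theta_k-\theta_l)+M(\theta_k-\theta_l-\gamma_{kl})_+\Big].
$$

Then $\bar p_k-\tilde P_k(\theta)$ is computed by a monotone circuit with inputs $\theta_l-\theta_k$.

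We convert this circuit into a game circuit. Number its gates $1,\dots,D$ in order of evaluation, and give the inputs number 0. Let $A\ge1$ bound the sum of the weights in every affine gate. Replace the value $g$ with number $i$ by

$$
\hat g:=\theta_k+A^{-i}g.
$$

The inputs become the angles $\theta_l$. An affine gate becomes a constant plus a convex combination of its modified arguments and $\theta_k$. Before a maximum or minimum, bring each argument to the scale $A^{-i}$ by taking a convex combination with $\theta_k$.

Hence, for some $c>0$ of polynomial bit length, a game circuit computes

$$
T_k(\theta)=\theta_k-c\,[\tilde P_k(\theta)-\bar p_k],\qquad k=1,\dots,n.
$$

Solve GAME with $\beta=1/(1+c\delta)$. Its solution $\xi$ satisfies

$$
\tilde P_k(\xi)-\bar p_k=-\delta\xi_k . \tag{8}
$$

At a bus with the smallest $\xi_k$, the terms containing $M$ vanish. The right side of (8) is therefore at most $B$ at every bus. It follows that each term containing $M$ is at most $2B$, so $\xi_k-\xi_l\le(1+\tau)\gamma_{kl}$. Thus $\theta:=\xi/(1+\tau)$ lies in $\Theta$, and

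$$
P_k(\theta)-\bar p_k\le-\delta\min_j\xi_j+\eta+nL\tau\gamma_{\max}.
$$

For the lower bound, take any $\theta'\in\Theta$ and a bus $k$ maximizing $\theta'_k-\xi_k$. Then $P_k(\theta')+\eta\ge\tilde P_k(\theta')\ge\tilde P_k(\xi)$. By (8),

$$
s(\bar p)\ge\tilde s:=-\delta\max_j\xi_j-\eta .
$$

Finally, $\max_j\xi_j-\min_j\xi_j\le2n\gamma_{\max}$, and (7) completes the proof. ■

**Algorithm for Solving OPF:**

1) Choose $t_0$ such that $w_kt_0>\max_\Theta|P_k-p_k|$ whenever $w_k>0$.
2) To test a value $t$, apply Lemma 3 to $\bar p=p+tw$ with accuracy $\varepsilon/2$. Reject $t$ if $\tilde s>0$, and accept it otherwise.
3) If $t_0$ is rejected, report infeasibility.
4) Otherwise bisect $[-t_0,t_0]$, keeping an infeasible lower end and an accepted upper end, until the length is at most $\varepsilon/(2\|w\|)$.
5) Return the lower end, together with the angles found at the upper end.

A rejected value is infeasible, and so is $-t_0$. At $t_0$, only constraints with $w_k=0$ can fail, which justifies Step 3. An accepted value comes with angles that violate no constraint by more than $\varepsilon/2$. The algorithm therefore solves OPF with polynomially many calls to GAME.

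## IV. From Games to Power Networks

By the Appendix, we may start from a game $x=\beta T(x)$ in which each $T_i$ is a single gate applied to the variables. It suffices to approximate its solution $x^*$ within a given $\varepsilon$. After scaling, all constants satisfy $|c_i|\le(1-\beta)/2$, so $\beta T$ maps $[-\frac12,\frac12]^m$ into itself.

We first encode the game in an ideal network whose connections act in one direction only. We then build those connections from physical branches.

### A. Selecting a maximum

Each class supplies one nonlinearity $\psi$ and a constant $\Lambda\in(1,2]$.

In Class A, let

$$
\psi(e):=e(3-e)/2,\qquad\Lambda:=3/2 .
$$

This is the shape of the sine curve just before its peak.

In Class B, fix a rational $q$ with $0<q<1-\cos(\gamma/4)$. The law (2) has a corner at the point $s_c\in(0,\gamma/2)$ where $C=1-q$. The ratio of its left derivative to its right derivative there is $\Lambda:=C(2-C)/(2C-1)\in(1,2]$. Let

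$$
\psi(e):=\min(e,\Lambda e).
$$

In both cases, $\psi$ is strictly increasing on $(-\infty,5/4]$, fixes 0 and 1, and satisfies $\psi(e)\le\Lambda e$ for $e\le0$. Its slopes on $[-5/4,5/4]$ lie in $[1/4,3]$.

A *selector* with inputs $u,u'$ and output $z$ consists of two chains,

$$
u=y_0,\ y_1,\dots,\ y_{N+1}=z\qquad\text{and}\qquad u'=y'_0,\ y'_1,\dots,\ y'_{N+1}=z .
$$

The equation at $y_i$ is

$$
\psi\big(4^{i-1}(y_i-y_{i-1})\big)+4^i(y_i-y_{i+1})=0,\qquad i=1,\dots,N, \tag{9}
$$

and likewise at $y_i'$. The equation at $z$ is

$$
4^N(z-y_N)+4^N(z-y_N')=0. \tag{10}
$$

**Lemma 4:** For $|u-u'|\le1$, these equations have a solution that depends continuously on $(u,u')$. All its values lie between $u$ and $u'$, all arguments of $\psi$ lie in $[-1,1]$, and $|z-\max(u,u')|\le2\Lambda^{-N}$.

*Proof:* Put $e_i:=4^i(y_{i+1}-y_i)$, and define $e_i'$ likewise. The equations become

$$
e_i=\psi(e_{i-1}),\qquad e_i'=\psi(e'_{i-1}),\qquad e_N=-e_N'.
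$$

By symmetry, assume $u\ge u'$. A choice of $e_0'\in[0,1]$ determines all $e_i'\in[0,1]$. Inverting $\psi$ on $(-\infty,0]$ then determines $e_i\in[-\Lambda^{i-N},0]$. It remains to satisfy

$$
u-u'=\sum_{i=0}^N4^{-i}(e_i'-e_i).
$$

The right side is continuous and strictly increasing in $e'_0$, and it runs from 0 to at least 1. This determines $e_0'$ continuously. Finally,

$$
0\le u-z\le\Lambda^{-N}\sum_{i\ge0}(\Lambda/4)^i\le2\Lambda^{-N}.\qquad ■
$$

Replacing $\psi(e)$ by $-\psi(-e)$ gives a selector for the minimum.

### B. A one-way network

Introduce a ground node with value 0, a node for each game variable, and a selector for each maximum or minimum gate. If $T_i$ is such a gate and $z_i$ is the selector output, impose

$$
\beta(x_i-z_i)+(1-\beta)(x_i-0)=0. \tag{11}
$$

If $T_i=c_i+\sum_j\alpha_{ij}x_j$, impose

$$
\sum_j\beta\alpha_{ij}(x_i-x_j)+\Big(1-\beta\sum_j\alpha_{ij}\Big)(x_i-0)-\beta c_i=0. \tag{12}
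$$

Let $X$ collect the values at all nodes. After terms that vanish identically are dropped, each of (9)–(12) has the form

$$
\Phi_i(X):=\sum_{\text{arcs }j\to i}\lambda_{j\to i}(X_i-X_j)-\beta c_i=0,
$$

with $c_i=0$ outside (12). An arc contributes to the equation at its head $i$ only. Its law $\lambda(t)$ is $at$, $\psi(at)$ or $-\psi(-at)$, with $a>0$.

Replace the maxima and minima in $T$ by the selector outputs. The resulting map is continuous and within $2\Lambda^{-N}$ of $T$. After multiplication by $\beta$, it preserves the cube $[-\frac12,\frac12]^m$. Brouwer's theorem gives a solution $X^0$ of $\Phi=0$ with $\|X^0\|\le1/2$. Since $\beta T$ is a contraction, the game coordinates of $X^0$ satisfy

$$
|X_i^0-x_i^*|\le\frac{2\Lambda^{-N}}{1-\beta}. \tag{13}
$$

Choose $N\ge1$ so that this is at most $\varepsilon/2$, and choose $0<\rho\le\min(\varepsilon/4,4^{-N-2})$.

**Lemma 5:** There are numbers $d_i\in(0,\rho]$, one for each nonground node, and $m_0>0$ of polynomial bit length, with the following property. If $|X_j-X_j^0|\le d_j$ for all nonground $j$ and $X_i=X_i^0\pm d_i$, then $\pm\Phi_i(X)\ge m_0$.

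*Proof:* Assign depth 0 to the ground, depth 1 to the game variables, depth $i+1$ to $y_i$ and $y'_i$, and depth $N+2$ to the selector outputs. Throughout the box, the arguments of $\psi$ lie in $[-9/8,9/8]$.

Every node of depth $h\ge1$ has an arc from a node of depth $h-1$ whose slopes are at least $\mu_0:=\min(1-\beta,1/4)$. The slopes of all arcs entering a node sum to at most $L_0:=2\cdot4^N$.

Put $A:=1+2L_0/\mu_0$, and let $d_i:=\rho(1-A^{-h})$ at depth $h$. On the face $X_i=X_i^0+d_i$, the difference $X_i-X_j$ on the distinguished arc exceeds its value at $X^0$ by at least $\rho(A-1)A^{-h}$. On any other entering arc, it falls by at most $\rho A^{-h}$. Therefore

$$
\Phi_i(X)\ge\rho A^{-h}\,[\mu_0(A-1)-L_0]\ge\rho A^{-N-2}=:m_0 .
$$

The opposite face is treated in the same way. ■

### C. One-way links from losses

For a linear arc, let $J:=[-2,2]$ and $J':=[-3,3]$. For a nonlinear arc, let $J:=\{t:|at|\le9/8\}$ and $J':=\{t:|at|\le5/4\}$. On the box of Lemma 5, the argument of every arc lies in its interval $J$.

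**Lemma 6:** Fix an arc and $\eta\in(0,1)$. There is $\sigma_0>0$ of polynomial bit length such that, for any rational $\sigma\in(0,\sigma_0]$, one can construct in polynomial time a path of branches of the given class, with rational injections at its internal buses, having the following properties.

1) If $\theta_{\rm head}-\theta_{\rm tail}=\sigma t$ with $t\in J$, the internal balance equations have a solution within the branch limits that depends continuously on $t$.
2) At this solution, the path draws power $\pi_{\rm head}+\lambda(t)$ from the head and $\pi_{\rm tail}$ from the tail, each up to an error of $2\eta$. The constants $\pi_{\rm head}$ and $\pi_{\rm tail}$ are efficiently computable.
3) In Class B, every angle on the path is within $7\gamma/8$ of $\theta_{\rm head}$.

*Proof:* *The first branch.* At the head, place a lossless branch with law $f$ and nominal angle difference $s_0$, chosen as follows.

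- For $\lambda(t)=at$, use a line of susceptance $a/\sigma$, with $s_0=0$.
- For $\lambda(t)=\psi(at)$ in Class A, use a line of susceptance $(a/\sigma)^2$, with $s_0=\pi/2-3\sigma/(2a)$.
- For $\lambda(t)=\psi(at)$ in Class B, use a compensated line with $s_0=s_c$, scaled so that its right derivative at $s_c$ is $a/\sigma$.
- For $\lambda(t)=-\psi(-at)$, use the same branch as for $\psi(at)$ and negate $s_0$. This works because the laws are odd.

The nonlinear lines of Class A receive a rational limit between $\pi/2-\sigma/(4a)$ and $\pi/2-\sigma/(8a)$. The other branches receive the limit $\gamma$. Define

$$
\pi_0(t'):=f(s_0+\sigma t')-f(s_0),\qquad t'\in J'.
$$

In the second case, for example,

$$
\pi_0(t')=\frac{a^2}{\sigma^2}\Big[\cos\frac{(3/2-at')\sigma}a-\cos\frac{3\sigma}{2a}\Big]=\psi(at')+O(\sigma^2/a^2).
$$

In the first and third cases, Taylor's theorem gives errors $O(a\sigma^2)$ and $O(\sigma/a)$, respectively. Choose $\sigma_0\le\gamma/16$ so that $|\pi_0-\lambda|\le\eta$ on $J'$.

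*The rest of the path.* Continue toward the tail with two lossless lines, each of nominal angle difference $-s_0/2$. Their limits are 1 in Class A and $\gamma$ in Class B.

Follow these by $R$ pairs of lines with limit $\gamma$. Each pair consists of a lossy line of nominal difference $\gamma/2$ and a lossless line of nominal difference $-\gamma/2$. All differences are measured from the head side, and they sum to zero along the whole path.

Give these $H=2R+2$ lines fixed rational admittances multiplied by a large integer $M$. At each internal bus, prescribe the injection of the nominal state, rounded with error at most $\eta/H$.

Within $\gamma/8$ of its nominal difference, each of these lines has slopes at least $c_0M$ at its head-side end. Here $c_0>0$ depends only on the class. A change in the power sent into a lossless line is delivered in full. For a lossy line, (1) shows that the delivered fraction is positive and at most

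$$
\omega:=\max_{3\gamma/8\le s\le5\gamma/8}\frac{\sin(\varphi-s)}{\sin(\varphi+s)}<1 .
$$

*Propagation.* Set the difference across the first branch to $s_0+\sigma t'$. It delivers the extra power $\pi_0(t')$. Balance at successive buses determines the angle deviation $\Delta_j$ of the $j$th further line and the extra power $\pi_j$ that it delivers. For large $M$, induction shows that these quantities exist, are continuous and increasing in $t'$, and satisfy

$$
|\Delta_j|\le\frac{|\pi_0|+\eta}{c_0M},\qquad|\pi_H|\le\omega^R|\pi_0|+\eta .
$$

Choose $R$ so that $\omega^R\max_{J'}|\pi_0|\le\eta$. This value of $R$ is polynomially bounded, and it gives the claim at the tail.

The total angle difference is $\sigma t$, where

$$
t=t'+\sigma^{-1}\sum_j\Delta_j .
$$

The map $t'\mapsto t$ is continuous and strictly increasing. Choose $M$, of polynomial bit length, so large that:

- $\sum_j|\Delta_j|\le\gamma/8$;
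- the image of $J'$ contains $J$;
- $|\lambda(t)-\lambda(t')|\le\eta$ whenever $t\in J$.

Inverting the map proves 1) and 2). In Class B, each angle differs from the head angle by at most $\gamma/2+3\sigma+\gamma/8\le7\gamma/8$, which proves 3). ■

### D. Proof of Main Result Theorem 1

Let $E$ be the number of arcs, and choose $\eta<\min\{1,m_0/(2E+1)\}$. Make each node a bus, with the ground as the slack bus. Replace each arc by its path from Lemma 6, using a common $\sigma$.

At each nonground node $i$, let $p_i$ be $\beta c_i$ plus the sum of the constants $\pi_{\rm head}$ and $\pi_{\rm tail}$ of the incident path ends. Round this sum with error at most $\eta$.

For $X$ in the box of Lemma 5, put $\theta_i=\sigma X_i$ at the nodes and use Lemma 6 inside the paths. All internal balance equations and all limits hold. The mismatch at node $i$ is continuous in $X$ and satisfies

$$
|P_i(\theta)-p_i-\Phi_i(X)|\le(2E+1)\eta<m_0 .
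$$

It is therefore positive on the upper $i$th face of the box and negative on the lower one. The Poincaré–Miranda theorem [21] states that continuous functions with these signs on opposite faces have a common zero. Hence (4) has a solution $\theta^*\in\Theta$, with $|\theta_i^*/\sigma-X_i^0|\le\rho$ at every node.

The network has polynomial encoding length. It satisfies C0 and C1 with $L$ and $\mu$ of polynomial bit length. In Class B, we also have $\|\theta^*\|\le\sigma+7\gamma/8\le\gamma$. It is thus a valid instance of the chosen class.

By (13), solving this instance with accuracy $\sigma\varepsilon/4$ determines $x^*$ within $\varepsilon$. So GAME reduces to PF in each of the two classes. Both are special cases of PF, which reduces to OPF by Lemma 1. OPF reduces to GAME by Section III-C. ■

## V. Discussion: Scope and Generalizations

*Convexity.* Consider a bus joined to one compensated line and one lossless line. Suppose that its power constraint is active when the compensated line is at its corner $s_c$. In the two angle differences, the tangent cone of this constraint has the form

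$$
\{(u,v):\min(u,\Lambda u)+av\le0\},\qquad a>0.
$$

This cone is not convex, so no smooth change of coordinates makes the constraint set convex. Theorem 2 applies nonetheless. By Theorem 1, any other reformulation that can be built and solved in polynomial time would solve simple stochastic games.

*The role of resistance.* In [1], adding a small resistance helps the semidefinite dual identify the solution. For PF, resistance is also a source of difficulty. If every branch is lossless, $P$ is the gradient of a convex function and PF is a convex program, even with compensated lines. Admitting lines with $r/x=10^{-5}$ makes it equivalent to GAME.

*Precision.* The reduction uses admittances of exponentially different sizes and polynomially many bits of accuracy. It makes no claim about typical networks.

*Other models.* The proof of Theorem 2 applies to any continuously differentiable $P$ on $\Theta$ that is invariant under common shifts and has $\partial P_k/\partial\theta_l\le0$ for $l\ne k$. This includes models obtained by eliminating general load buses, when the synchronizing coefficients are nonnegative. Our reduction to games, however, requires two-terminal branches. Neither theorem covers sums of independent generator costs, voltage magnitudes as decision variables, or general two-sided injection bounds in OPF. The last of these extensions is strongly NP-hard [6].

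## VI. Power System Examples

### A. Example 1: an unbounded semidefinite gap

Join an ample generator at bus 1 to a load at bus $\ell+1$ by a path of $\ell\ge3$ lossless lines of unit susceptance. The intermediate buses have $p_k=0$. Add a direct line of susceptance $1/\ell$. Let all voltage magnitudes be 1 and all limits be $\gamma=\pi/\ell$.

Equal angle drops of $\gamma/\ell$ along the path deliver

$$
d^*=\sin(\gamma/\ell)+(\sin\gamma)/\ell\le2\gamma/\ell .
$$

To certify optimality, perturb the drops so that they increase strictly toward the load and still sum to $\gamma$. Bus 1 is then not free, and every intermediate bus has $P_k>0$. By Theorem 2, these angle vectors exclude every demand above $d^*$.

Now consider the semidefinite relaxation of [1], with the limits written as $|V_k-V_l|^2\le2-2\cos\gamma$. Let $V_k=e^{-2\mathrm i\gamma(k-1)}$ and

$$
W=\tfrac34\mathbf 1\mathbf 1^T+\tfrac14VV^*.
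$$

On the path, $\operatorname{Re}W_{k,k+1}=1-\frac12\sin^2\gamma\ge\cos\gamma$, and every line carries $\frac14\sin2\gamma$. On the direct line, $W_{1,\ell+1}=1$. The relaxation therefore overestimates the deliverable power by a factor of at least $(1-o(1))\ell/4$.

### B. Example 2: exponentially many limit events

For every $K$, there is a Class B network of size polynomial in $K$ with the following property. As one injection increases through an interval, the power flow solution exists and is unique in $\Theta$ throughout, yet one regulator changes mode at least $2^K$ times. This parallels the known exponential examples for minimum-cost flows [22].

To construct it, take $u\in[0,1]$, put $a_0=u$ and $b_0=\frac12$, and define

$$
a_{j+1}=\max(a_j,b_j)-2^{-j-3},\qquad b_{j+1}=\min(a_j,b_j)+2^{-j-3}.
$$

Then $a_j-b_j=z_j(u)$, with $z_j$ as in Lemma 2. Hence $a_K-b_K$ alternates between $\pm2^{-K-1}$ at consecutive multiples of $2^{-K}$.

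Add a final gate $\max(a_K,b_K)$. Discount every gate by $\beta$, where $1-\beta=2^{-K-5}/(2K+1)$. This changes $a_K-b_K$ by at most $2^{-K-3}$. Multiply all constants by $(1-\beta)/2$ and apply Section IV. The construction is uniform in $u$, which enters only one injection, and does so affinely.

Consider the final selector. In the notation of Lemma 4, $e_{N-1}$ on the chain from $a_K$ has the sign of $b_K-a_K$. Its magnitude is at least $|a_K-b_K|/6$. Take $\varepsilon$, $\rho$ and the error $|t-t'|$ in Lemma 6 small enough to preserve these signs; polynomial bit lengths suffice. The corresponding compensated line then lies on alternate sides of its corner at the $2^K+1$ values of $u$.

A continuation method that stops at each reactive-limit event therefore needs exponentially many steps in $K$.

## VII. Conclusions

For voltage-regulated networks with monotone two-terminal branches, the sign structure gives an exact dual for OPF with load over-satisfaction and one scalar objective, on every topology. This OPF problem and the associated power flow problem are polynomial-time equivalent to simple stochastic games. The equivalence holds for ordinary lines within their stability limits, and close to the flat voltage profile when compensated lines are present. In this regime, a polynomial-time algorithm for the power problems exists if and only if one exists for the games.

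## Appendix

### A. Stochastic games

A game circuit is nonexpansive in the maximum norm, so $x=\beta T(x)$ has a unique solution. Fixing the active argument of each maximum and minimum at that solution gives a nonsingular rational linear system. The solution therefore has polynomial bit length. It can be recovered by continued fractions from an approximation with polynomially many bits.

Call an instance *normal* if each $T_i$ is a single gate applied to the variables. Any instance reduces to a normal one as follows. Introduce a variable for each of its $D$ gates, discount each gate by $\beta'\in(\beta,1)$, and write each output factor $\beta$ as $\beta'\cdot(\beta/\beta')$. Let $S$ be the sum of the absolute values of the constants. All gate values at either solution are at most $2S/(1-\beta)$ in magnitude. The solution therefore moves by at most $2DS(1-\beta')/(1-\beta)^2$, which is small enough for some $\beta'$ of polynomial bit length.

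A normal instance is the optimality equation of a discounted turn-based stochastic game. The two players move at maxima and minima, and chance moves at affine gates. Any missing probability goes to an absorbing state with zero reward. Conversely, the optimality equation of any such game is an instance of GAME.

We use the following theorem of Andersson and Miltersen [23]: computing the values of simple stochastic games, of discounted turn-based stochastic games, and of turn-based stochastic mean-payoff games, with data in binary, are polynomial-time Turing equivalent tasks.

### B. Proof of Corollary 1

Every GAME instance has a unique solution of polynomial length, which can be checked by evaluating the circuit. A language decided in polynomial time with calls to GAME therefore lies in NP ∩ coNP: guess and check the answers to the calls. With Theorem 1, this proves the first claim.

The second claim follows from Theorem 1, [23] and [12].

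The result of [13] is an algorithm that finds the vertices of nonnegative value in a turn-based stochastic mean-payoff game with binary data, using $2^{O(\log^2\mathcal L)}$ bit operations. Shifting the rewards and bisecting gives the values. This time bound is preserved by polynomial-time reductions, which proves the last claim. No other result in this paper depends on [13]. ■
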